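\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{The Error of Belief Propagation with Side Information at Every Iteration: A Sharp Cutoff for Density Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saad and Nosratinia computed the residual error of belief propagation for two symmetric communities with finite-alphabet side information. They assumed that the average degree $d$ diverges with $d=n^{o(1)}$, and let the number of nodes $n$ tend to infinity before the number of iterations $t$. This paper finds the error of the same algorithm simultaneously for all $t$, for every diverging $d=o(n)$, and for side information on any alphabet. The error is given by the density evolution formula with one random shift, which is asymptotically Gaussian and grows geometrically in $t$. This yields a necessary and sufficient condition for density evolution to predict the error. The prediction is correct before a deterministic iteration, asymptotic to $\log n/\log d$ when $d=n^{o(1)}$, which can come well after the neighborhoods have ceased to be trees. After that iteration, almost all nodes whose labels are not revealed are placed in one community forever. In particular, the two limits cannot be exchanged, and the hypothesis $d=n^{o(1)}$ is necessary for the earlier formula. For large constant degree, the cutoff is located up to a bounded number of iterations.
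\end{abstract}

\section{Introduction}

Community detection asks for hidden node labels, given a graph whose edges are correlated with them. Its usual benchmark is the stochastic block model. Often each node also carries an attribute that is informative about its label, and belief propagation (BP) is the natural way to combine this side information with the graph. This paper determines the error of BP in the binary symmetric block model after an arbitrary number of iterations.

Mossel and Xu~\cite{MX} derived the density evolution of BP at large degree when the side information is a noisy label. Saad and Nosratinia~\cite[Theorem 1]{SN} extended it to finite alphabets. Much of the work in this area concerns the optimality of the limiting error~\cite{KMS,MNS,ACGP}, which Yu and Polyanskiy~\cite{YP} established at all degrees for symmetric side information. Hopkins \emph{et al.}~\cite{HHMRS} recently showed that, without side information, a spectral initialization followed by a constant number of BP iterations comes arbitrarily close to the optimal accuracy. These analyses of BP replace the neighborhood of a node by a tree. They therefore apply only while the algorithm has seen a small part of the graph. Longer runs have been analyzed in other settings, such as LDPC decoding~\cite{KU} and approximate message passing with Gaussian matrices~\cite{RV,LW}.

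We study the algorithm of~\cite{MX,SN} with no restriction on the number of iterations, and obtain:
\begin{itemize}
\item A formula for the fraction of misclassified nodes, valid uniformly over all iterations, for every diverging degree $d=o(n)$ and general side information (Theorem~\ref{th:main}). It contains~\cite[Theorem 1]{SN} as a special case.
\item The exact range of validity of density evolution, a transition that takes at most one iteration, and the limit law of the error at the transition (Corollary~\ref{cor}).
\item For large constant degree, the last iteration at which the exact density evolution holds, up to a bounded window (Theorem~\ref{th:bounded}).
\end{itemize}

The algorithm passes messages along edges only. The tendency of such algorithms to drift toward one community is known informally, see, e.g.,~\cite[Section 5.2]{ABRS}. The version of BP in~\cite{DKMZ} has an additional field, coming from the non-edges, which opposes this drift. The mechanism is that an initial bias of order $n^{-1/2}$ gains a factor of order $\sqrt d$ in each round. It is familiar from majority dynamics, where it was made rigorous for polynomially large degrees in~\cite{BCOTT,FKM,CKLT}. To our knowledge, neither the time nor the profile of the resulting transition has been determined for BP.

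The technical difficulty is that the bias must be followed, with vanishing relative error, through an unbounded number of iterations and past the depth at which neighborhoods cover the graph. We do not couple neighborhoods with trees. Instead we show that the \emph{empirical} distribution of the beliefs obeys the density evolution recursion up to a noise term. A walk of length $\ell$ carries an influence of order $d^{-\ell/2}$, and as a result our bound on the noise gains only a factor of order $d^{1/4}$ per iteration. The noise is thus negligible next to the bias. The argument uses three standard ideas: the cavity method~\cite{MM}, counting walks by their number of excess edges as in~\cite{BLM}, and the perturbation formula for Poisson processes~\cite[Chapter 19]{LP}.

\section{System Model}

The labels $x_1,\dots,x_n$ are independent and uniform on $\{\pm1\}$. Given the labels, two nodes are joined in the graph $G$ with probability $a/n$ if their labels agree and $b/n$ otherwise, independently over pairs, where $a>b>0$. Put
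\[
d=\frac{a+b}{2},\qquad \theta=\frac{a-b}{a+b},
\]
so that nodes $i,k$ are joined with probability $\frac dn(1+\theta x_ix_k)$. The adjacency matrix is $A$, and $\mathcal N_i$ is the set of neighbors of $i$.

Node $i$ has side information $y_i\sim P_{x_i}$. Given the labels, these variables are independent of each other and of $G$. The laws $P_+,P_-$ are fixed, on an arbitrary alphabet. Let
\[
h_i=\tfrac12\log\frac{dP_+}{dP_-}(y_i)\in[-\infty,\infty].
\]
We write $(X,H)$ for a copy of $(x_i,h_i)$, $U_\pm$ for $H$ conditioned on $X=\pm1$, and $Z$ for an independent standard normal variable. The only assumption on the side information is that it is neither useless nor perfect:
\[
0<q_0\triangleq\E[\tanh^2H]<1 .
\]
An infinite $h_i$ is a revealed label. By convention, an infinite log likelihood ratio is unchanged by any shift, and two equal infinite values are at distance zero.

Fix $\mu>0$ and let $\lambda=\mu^2/4$. Two regimes are considered as $n\to\infty$.
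\begin{itemize}
\item[(A)] $b\to\infty$, $b=o(n)$ and $(a-b)/\sqrt b\to\mu$. Then $d\theta^2\to\lambda$.
\item[(B)] $a$ and $b$ are constants, $d\theta^2=\lambda$, and $d$ is large enough.
\end{itemize}
Let $\varepsilon=d^{-1/2}+|d\theta^2-\lambda|$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\lambda$ and $P_\pm$. They may change from line to line, but never depend on $n$, $d$ or the iteration. Lemmas~\ref{le:op}--\ref{le:absorb} are stated for large $n$ and for $\varepsilon$ below a small constant, so they cover both regimes. In particular $\theta\le1/6$ and $c\le\theta\sqrt d\le C$. The symbols $o_P$ and $O_P$ denote convergence to zero and boundedness in probability.

\section{Binary Symmetric Stochastic Block Model with Diverging Degree}

The algorithm is given in Table~\ref{tab}, where
\begin{equation}\label{eq:F}
F(r)=\tanh^{-1}(\theta\tanh r),\qquad |F|\le2\theta,\qquad 0\le F'\le\theta .
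\end{equation}
This is the recursion of~\cite[Lemma 1]{SN}, with iterations numbered so that iteration $0$ uses the side information alone. Its error is
\[
\err_t=\frac1n\,\big|\{i:\hat x_i^t\ne x_i\}\big| .
\]

\begin{table}[h]
\caption{The algorithm under study.}
\label{tab}
\centering
\begin{tabular}{|l|}
\hline
1: Start from $R^0_{i\to j}=R_i^0=h_i$.\\
2: For $t\ge0$, update $R^{t+1}_{i\to j}=h_i+\sum_{k\in\mathcal N_i\setminus\{j\}}F(R^t_{k\to i})$.\\
3: Form the beliefs $R_i^{t+1}=h_i+\Phi_i^{t+1}$, where $\Phi_i^{t+1}=\sum_{k\in\mathcal N_i}F(R^t_{k\to i})$.\\
4: Estimate $\hat x_i^t=1$ if $R_i^t\ge0$, and $\hat x_i^t=-1$ otherwise.\\
\hline
\end{tabular}
\end{table}

Density evolution at large degree is the scalar recursion
\[
\nu_0=0,\qquad q_t=g(\nu_t),\qquad \nu_{t+1}=\lambda q_t,\qquad\text{where }
g(\nu)=\E[\tanh(\nu+\sqrt\nu Z+U_+)] .
\]
As recalled in Lemma~\ref{le:tree}, $\nu_t$ increases to the smallest solution $\bar\nu$ of $\nu=\lambda g(\nu)$. Put $\bar q=g(\bar\nu)$. With $Q$ the standard normal tail, define
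\begin{equation}
\cE(\nu,\phi)=\frac12\E\Big[Q\Big(\frac{\nu+U_++\phi}{\sqrt\nu}\Big)\Big]+\frac12\E\Big[Q\Big(\frac{\nu-U_--\phi}{\sqrt\nu}\Big)\Big].
\end{equation}
In this notation, \cite[Theorem 1]{SN} states that in regime (A), for a finite alphabet and $d=n^{o(1)}$,
\begin{equation}\label{eq:SN}
\lim_{t\to\infty}\lim_{n\to\infty}\E[\err_t]=\cE(\bar\nu,0).
\end{equation}
Our formula needs one more deterministic quantity, the response of the tree recursion to a common bias at the leaves.

\begin{Definition}\label{def}
Consider the branching process whose root has a uniform label, and in which each node has $\mathrm{Pois}(a/2)$ children with its own label and $\mathrm{Pois}(b/2)$ with the opposite label. Every node $v$ has side information as above. Set $\Gamma_v=h_v+\phi$ at depth $t$, and $\Gamma_v=h_v+\sum_{k\text{ child of }v}F(\Gamma_k)$ at smaller depths. Let $\Gamma^t(\phi)$ be the value at the root. The \emph{gain} and the \emph{cutoff time} are
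\[
\Lambda_t=\frac1{1-q_0}\,\frac{\partial}{\partial\phi}\E[\tanh\Gamma^t(\phi)]\Big|_{\phi=0},
\qquad
t_n=\min\{t:\Lambda_t\ge d^{-1/4}\sqrt n\}.
\]
\end{Definition}

\begin{Theorem}\label{th:main}
Assume regime (A). Let
\[
Z_n=\frac1{\sqrt{nq_0}}\sum_{i=1}^n\tanh h_i,\qquad
\sigma_t=d\theta\,\Lambda_{t-1}\sqrt{\frac{q_0}n}.
\]
Then $Z_n$ converges in distribution to $\mathcal N(0,1)$, and
\begin{equation}\label{eq:main}
\sup_{t\ge1}\big|\err_t-\cE(\nu_t,\sigma_tZ_n)\big|\longrightarrow0\quad\text{in probability}.
\end{equation}
The scale of the shift satisfies
\begin{equation}\label{eq:sigma}
\sigma_t=\sqrt{\frac{q_0}{n}}\,\Big(\frac{a-b}2\Big)^t\ \prod_{s=1}^{t-1}\big(1-q_s+O(\varepsilon)\big).
\end{equation}
Uniformly over $t>t_n$, all but $o_P(n)$ of the nodes with finite $h_i$ have $\hat x_i^t=\sgn Z_n$.
\end{Theorem}

The proof occupies Sections~\ref{s:op}--\ref{s:proof}, and its consequences are drawn in Section~\ref{s:cons}.

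\subsection{The Density Evolution Operator}\label{s:op}

A pair (label, belief) is a point of the compact space $\Omega=\{\pm1\}\times[-\infty,\infty]$. For $x=\pm1$ and $j\ge0$, let $f_{x,j}(x',r)=1_{\{x'=x\}}\tanh^jr$. We identify a finite signed measure $\delta$ on $\Omega$ with the array $\delta_{x,j}=\int f_{x,j}\,d\delta$. We work in the Banach space of all arrays of finite norm, with the notation
\[
\|\delta\|=\sum_{x,j}2^{-j}|\delta_{x,j}|,\qquad \m(\delta)=\delta_{1,1}+\delta_{-1,1}.
\]
Thus $|\m(\delta)|\le2\|\delta\|$, and $\m(\delta)=\int\tanh r\,d\delta$ for a measure. On probability measures this norm metrizes weak convergence. A bound that holds for every coordinate holds for the norm, up to a factor $4$.

Let $\cS_\phi$ be the map on measures induced by the shift $(x,r)\mapsto(x,r+\phi)$. For a finite nonnegative measure $\rho$, let $\cT\rho$ be the law of
\[
\Big(X,\ H+\sum_{(x,r)\in\Pi}F(r)\Big),
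\]
where, given $(X,H)$, $\Pi$ is a Poisson process on $\Omega$ with intensity $d\cdot(1+\theta Xx)\,\rho(dx,dr)$.

The function $z\mapsto\tanh(r+\tanh^{-1}z)=(\tanh r+z)/(1+z\tanh r)$ is analytic and bounded by $1$ on the unit disc. By Cauchy's estimate,
\begin{equation}\label{eq:coef}
\tanh^j(r+\tanh^{-1}z)=\sum_{l\ge0}c_{j,l}(r)z^l,\qquad |c_{j,l}(r)|\le1 .
\end{equation}
In particular, the first three derivatives of $\tanh^j$ are bounded by $1$, $2$ and $8$, for every $j$. For a probability measure $\omega$, put $\omega[x,j,l]=\int1_{\{x'=x\}}c_{j,l}(r)\,\omega(dx',dr)$. Define an array $\omega'$ and a linear operator $\cL_\omega$ by
\[
\omega'_{x,j}=\omega[x,j,1],\qquad
(\cL_\omega\delta)_{x,j}=d\sum_{x'=\pm1}\sum_{l\ge1}(1+\theta xx')\,\theta^l\,\omega[x,j,l]\,\delta_{x',l}.
\]
The array $\omega'$ is the derivative of $\cS_\phi\omega$ at $\phi=0$. It satisfies $\|\omega'\|\le2$ and $\m(\omega')=\int(1-\tanh^2r)\,d\omega$. The part of $\cL_\omega\delta$ that is linear in $\theta$ is $d\theta\,\m(\delta)\omega'$. Since $\theta^l\le4\theta^22^{-l}$ for $l\ge2$ and $d\theta^2\le C$, the rest obeys
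\begin{equation}\label{eq:rank}
\big|(\cL_\omega\delta-d\theta\,\m(\delta)\,\omega')_{x,j}\big|\le C\|\delta\|\qquad\text{for all }x,j.
\end{equation}

\begin{Lemma}\label{le:op}
Let $\rho,\pi$ be finite nonnegative measures on $\Omega$. Put $\delta=\rho-\pi$ and $\phi=d\theta\,\m(\delta)$. The following bounds hold for every coordinate, and hence in norm:
\begin{align}
\cT\rho-\cT\pi&=O(\sqrt d\,\|\delta\|),\label{eq:lip}\\
\cT\rho-\cT\pi-\cL_{\cT\pi}\delta&=O(d\,\|\delta\|^2),\label{eq:quad}\\
\cT\rho-\cS_\phi\cT\pi&=O(\|\delta\|).\label{eq:shift}
\end{align}
\end{Lemma}

\begin{proof}
A bounded functional $\Psi$ of a Poisson process with finite intensity $\kappa$ has mean $e^{-\kappa(\Omega)}\sum_k\frac1{k!}\int\Psi\,d\kappa^{\otimes k}$. Along a segment of intensities with direction $\dot\kappa$, termwise differentiation shows that this mean has derivative
\[
\int\E[\Psi(\Pi+p)-\Psi(\Pi)]\,\dot\kappa(dp),
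\]
where $\Pi+p$ is $\Pi$ with the point $p$ added. Let $\rho_s=\pi+s\delta$ for $0\le s\le1$. Adding the point $(x',r')$ increases the belief by $\tanh^{-1}z$ with $z=\theta\tanh r'$. Hence~\eqref{eq:coef} gives $\partial_s\cT\rho_s=\cL_{\cT\rho_s}\delta$, and~\eqref{eq:lip} follows from~\eqref{eq:rank}.

The same computation for $\omega_s=\cS_{(1-s)\phi}\cT\rho_s$ gives $\partial_s\omega_s=\cL_{\omega_s}\delta-\phi\,\omega_s'$. This is $O(\|\delta\|)$ by~\eqref{eq:rank}, which proves~\eqref{eq:shift}.

Differentiating $\cT\rho_s$ twice adds two points, and produces the mixed difference of
\[
(z,z')\mapsto\tanh^j(r+\tanh^{-1}z+\tanh^{-1}z').
\]
This function is analytic and bounded by $1$ for $|z|,|z'|\le1/3$. Indeed $|\tanh|\le1$ on the strip $|\mathrm{Im}|\le\pi/4$, and $2\tanh^{-1}(1/3)=\log2<\pi/4$. So the coefficient of $z^lz'^{\,l'}$ has modulus at most $3^{l+l'}$. The mixed difference keeps only the terms with $l,l'\ge1$, whence
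\[
|\partial_s^2(\cT\rho_s)_{x,j}|\le4d^2\Big(\sum_{x'}\sum_{l\ge1}(3\theta)^l|\delta_{x',l}|\Big)^2\le4d^2(6\theta\|\delta\|)^2\le Cd\|\delta\|^2 .
\]
Taylor's formula gives~\eqref{eq:quad}.
\end{proof}

Let $\pi^0$ be the law of $(X,H)$ and let $\pi^{t+1}=\cT\pi^t$. This is the exact density evolution: $\pi^t$ is the joint law of the root label and $\Gamma^t(0)$. By Bayes' rule, $\tanh\Gamma^t(0)$ is the conditional mean of the root label given the tree and the side information down to depth $t$. (See~\cite[Lemma 1]{SN}; the computation does not use finiteness of the alphabet.) Therefore
\begin{equation}\label{eq:nish}
\m(\pi^t)=0,\qquad \int x\tanh r\,d\pi^t=\int\tanh^2r\,d\pi^t\triangleq\hat q_t .
\end{equation}
Let $\gamma_\nu$ be the law of $(X,H+\nu X+\sqrt\nu Z)$. The next lemma makes the Gaussian approximation of~\cite{MX,SN} uniform in $t$.

\begin{Lemma}\label{le:tree}
The sequence $\nu_t$ increases to $\bar\nu$, with $\bar q<1$ and $\lambda(1-\bar q)<1$. For all $t\ge0$ and all real $\phi$,
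\begin{gather}
|\hat q_t-q_t|\le C\varepsilon,\qquad \|\cS_\phi\pi^t-\cS_\phi\gamma_{\nu_t}\|\le C\varepsilon,\label{eq:gauss}\\
\sgn(\phi)\,\m(\cS_\phi\pi^t)\ge c\min\{|\phi|,1\}.\label{eq:push}
\end{gather}
\end{Lemma}

\begin{proof}
The variable $M=\tanh(H+\nu X+\sqrt\nu Z)$ is the conditional mean of $X$ given $H$ and $\nu X+\sqrt\nu Z$. Thus $\E M=0$ and $g(\nu)=\E[(1+X)M]=\E[XM]=\E[M^2]$. Gaussian integration by parts gives
\[
g'(\nu)=\E[(1-M^2)(1-XM)]=\E[(1-M^2)^2]\in[0,1-g(\nu)].
\]
So $\nu_t$ increases to the smallest fixed point $\bar\nu\ge\lambda q_0>0$. Also $\bar q<1$, because $H$ is finite with positive probability. For $\nu>0$, the linear estimator $(\nu X+\sqrt\nu Z)/(1+\nu)$ of $X$ has mean squared error $1/(1+\nu)$. It is unbounded, so it differs from $M$, and $1-g(\nu)<1/(1+\nu)$. At $\bar\nu=\lambda\bar q$ this inequality is $\lambda(1-\bar q)<1$.

Consider the sum $\sum F(r)$ in the definition of $\cT\pi^t$, conditioned on $(X,H)$. It is compound Poisson, and $F(r)=\theta\tanh r+O(\theta^3)$. By~\eqref{eq:nish}, its mean is $\lambda\hat q_tX+O(\varepsilon)$ and its variance is $\lambda\hat q_t+O(\varepsilon)$. Its jump measure has third absolute moment $O(d\theta^3)=O(\varepsilon)$. Split the sum into $N$ independent identically distributed pieces, replace them one at a time by Gaussians, and let $N\to\infty$. The functions $\tanh^j(\cdot+H+\phi)$ have three uniformly bounded derivatives, so this gives
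\[
\|\cS_\phi\pi^{t+1}-\cS_\phi\gamma_{\lambda\hat q_t}\|\le C\varepsilon .
\]
The same derivative bounds give $\|\cS_\phi\gamma_\nu-\cS_\phi\gamma_{\tilde\nu}\|\le C|\nu-\tilde\nu|$.

In particular $\hat q_{t+1}=g(\lambda\hat q_t)+O(\varepsilon)$, with $\hat q_0=q_0$. The map $q\mapsto g(\lambda q)$ is $\lambda$-Lipschitz. Its slope at $\bar q$ is at most $\lambda(1-\bar q)<1$, so it is a strict contraction on some interval $[\bar q-2c,\bar q+2c]$. From a fixed time on, $|q_t-\bar q|\le c$. Until that time, the Lipschitz bound gives $|\hat q_t-q_t|\le C\varepsilon$. Afterwards, for small $\varepsilon$, the contraction preserves a bound of this form by induction. This proves~\eqref{eq:gauss}.

Finally, $\phi\mapsto\m(\cS_\phi\pi^t)$ is increasing and vanishes at $0$. For $|\phi|\le1$ its derivative is at least $e^{-2}(1-\hat q_t)\ge c$. This proves~\eqref{eq:push}.
\end{proof}

\subsection{One Iteration on the Graph}

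A walk is non-backtracking if it never reverses its previous step. Let $w_\ell(i,k)$ be the number of non-backtracking walks of length $\ell$ from $i$ to $k$ in $G$.

\begin{Lemma}\label{le:walk}
For $1\le\ell\le\frac12\log n$ and all nodes $i,k$, possibly equal, $\E[w_\ell(i,k)]\le(Cd)^\ell/n$.
\end{Lemma}

\begin{proof}
A non-backtracking walk in the complete graph traces a connected graph with, say, $v$ nodes and $v-1+\chi$ edges. Only the endpoints of the walk can have degree one. The sum of $(\text{degree}-2)$ over the nodes is $2\chi-2$, so every degree is at most $2\chi+2$.

The pattern of the walk is obtained by numbering its nodes in order of appearance. Each step is of one of three kinds. It reaches a new node, or it reaches an old node by a new edge, or it follows an old edge. There are $\chi$ steps of the second kind, each with at most $\ell$ choices. A step of the third kind has at most $2\chi+2$ choices. So the number of patterns with a given $\chi$ is at most
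\[
3^\ell\ell^\chi(2\chi+2)^\ell\le6^\ell(\ell e^\ell)^\chi .
\]
A walk is present in $G$ with probability at most $(a/n)^{v-1+\chi}\le a^\ell n^{1-v-\chi}$. If $i\ne k$, at most $n^{v-2}$ walks from $i$ to $k$ have a given pattern. If $i=k$, at most $n^{v-1}$ do, and $\chi\ge1$ because a non-backtracking walk in a tree cannot return. Since $\ell e^\ell/n\le1/2$, the sum over $\chi$ is at most $2\ell(6ea)^\ell/n$ in both cases.
\end{proof}

Let $\rho^t$ be the empirical distribution of the $n$ pairs $(x_i,R_i^t)$. Define the noise at iteration $t\ge1$ by
\[
\xi^t=\rho^t-\cT\rho^{t-1}.
\]

\begin{Lemma}\label{le:noise}
For $1\le t\le\frac12\log n$,
\[
\E\|\xi^t\|\le\frac{(C\sqrt d)^{t/2}}{\sqrt n}+\frac{Cd}n .
\]
\end{Lemma}

\begin{proof}
Fix a coordinate $(x,j)$ and put $Y_i=f_{x,j}(x_i,R_i^t)-(\cT\rho^{t-1})_{x,j}$. These variables are exchangeable and bounded by $2$, and their average is $\xi^t_{x,j}$. Hence
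\begin{equation}\label{eq:second}
\E[(\xi^t_{x,j})^2]\le4/n+|\E[Y_1Y_2]| .
\end{equation}
For $k\ge3$, let $\tilde R_k^{t-1}$ be the belief computed on $G$ with nodes $1$ and $2$ deleted. Let $\tilde\rho$ give mass $1/n$ to each pair $(x_k,\tilde R_k^{t-1})$, $k\ge3$. For $i=1,2$, put
\[
\tilde R_i^t=h_i+\sum_{k\ge3}A_{ik}F(\tilde R_k^{t-1}),\qquad
\tilde Y_i=f_{x,j}(x_i,\tilde R_i^t)-(\cT\tilde\rho)_{x,j}.
\]

We first compare $Y_i$ with $\tilde Y_i$. Unrolling the algorithm shows that $R_k^s$ is the output of the tree recursion on the tree of non-backtracking walks from $k$ of length at most $s$. In each case defined above, $\tilde R_k^s$ is the output after removing all walks that visit $\{1,2\}$ at a positive time. By~\eqref{eq:F}, removing one subtree rooted at depth $\ell$ changes the output by at most $2\theta^\ell$. Therefore, by Lemma~\ref{le:walk},
\[
\E|R_k^s-\tilde R_k^s|\le2\sum_{\ell=1}^s\theta^\ell\,\E[w_\ell(k,1)+w_\ell(k,2)]\le\frac{(C\sqrt d)^s}n .
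\]
All the test functions are $1$-Lipschitz in $r$, so $\E\|\rho^{t-1}-\tilde\rho\|\le C(C\sqrt d)^{t-1}/n$. Together with~\eqref{eq:lip}, this gives
\begin{equation}\label{eq:YY}
\E|Y_i-\tilde Y_i|\le(C\sqrt d)^t/n,\qquad i=1,2 .
\end{equation}

Now condition on the labels and side information of the nodes $3,\dots,n$, and on the edges among them. Then $\tilde Y_1$ and $\tilde Y_2$ are independent and identically distributed. Given also $(x_1,h_1)$, the $A_{1k}$ are independent Bernoulli variables with means $p_k=\frac dn(1+\theta x_1x_k)$. If they were Poisson with the same means, $(x_1,\tilde R_1^t)$ would have law exactly $\cT\tilde\rho$.

Replace them one at a time. As a function $\psi$ of the count $N$ in position $k$, the test function has second differences at most $2(2\theta)^2$ in absolute value. So
\[
|\psi(N)-\psi(0)-N(\psi(1)-\psi(0))|\le4\theta^2N(N-1),
\]
and the replacement changes the mean by at most $4\theta^2p_k^2$. The conditional mean of $\tilde Y_1$ is thus at most $16\theta^2d^2/n\le Cd/n$ in absolute value. It follows that $|\E[\tilde Y_1\tilde Y_2]|\le(Cd/n)^2$. Combine this with~\eqref{eq:second} and~\eqref{eq:YY}, take square roots, and sum over the coordinates with weights $2^{-j}$.
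\end{proof}

\subsection{Growth of the Bias}

Write $\cL_t=\cL_{\pi^{t+1}}$, and define $v^0=(\pi^0)'/(1-q_0)$ and $v^{t+1}=\cL_tv^t$. The root label and $\Gamma^t(\phi)$ have joint law $\cT^t\cS_\phi\pi^0$. By~\eqref{eq:quad} and induction, this law has derivative $(1-q_0)v^t$ at $\phi=0$. Hence the gain of Definition~\ref{def} is $\Lambda_t=\m(v^t)$.

\begin{Lemma}\label{le:gain}
Let $K=4/(1-\bar q)$. Then $\Lambda_0=1$, and for all $t\ge0$,
\[
\|v^t\|\le K\Lambda_t,\qquad \Lambda_{t+1}=d\theta\big(1-q_{t+1}+O(\varepsilon)\big)\Lambda_t .
\]
\end{Lemma}

\begin{proof}
We have $\m(v^0)=1$ and $\|v^0\|\le2/(1-q_0)\le K$. If $\|v^t\|\le K\Lambda_t$, then~\eqref{eq:rank} gives
\[
v^{t+1}=d\theta\Lambda_t\big[(\pi^{t+1})'+O(d^{-1/2})\big].
\]
The bracket has norm at most $3$. By~\eqref{eq:gauss}, its image under $\m$ is $1-q_{t+1}+O(\varepsilon)\ge\frac34(1-\bar q)$. This completes the induction.
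\end{proof}

From now on we use the notation
\[
\Delta^t=\rho^t-\pi^t,\qquad \eta_t=\frac{\Lambda_t}{\sqrt n},\qquad \hat v^t=\frac{v^t}{\Lambda_t},\qquad
\alpha_t=\frac{\m(\rho^t)}{\eta_t},\qquad \phi_t=d\theta\,\m(\rho^t).
\]
Here $\eta_t$ is the predicted size of the deviation $\Delta^t$, and $\hat v^t$ is its predicted direction. By~\eqref{eq:nish}, $\m(\rho^t)=\m(\Delta^t)$. Also $\alpha_0=\sqrt{q_0}Z_n$. Lemma~\ref{le:gain} gives
\begin{equation}\label{eq:ratio}
e^2\le c\sqrt d\le\eta_{t+1}/\eta_t\le C\sqrt d .
\end{equation}
In particular, $\eta_t\le1$ implies $t\le\frac14\log n$, and $t_n\le\frac14\log n+1$. For $1\le t\le\frac12\log n$, put $N_t=\|\xi^t\|/\eta_t$. Since $\Lambda_t\ge(c\sqrt d)^t$, Lemma~\ref{le:noise} yields
\begin{equation}\label{eq:N}
\E\|\xi^t\|\le(Cd^{-1/4})^t\eta_t+\frac{Cd}n,\qquad
\E[N_t]\le C2^{-t}\Big(d^{-1/4}+\sqrt{d/n}\Big).
\end{equation}

\begin{Lemma}\label{le:track}
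There are a constant $c_0\in(0,1]$ and random variables $W\ge1$ and $V_0,V_1,\ldots\ge0$ with
\[
\E[W]\le C,\qquad \E[V_s]\le C(s+1)2^{-s}\Big(d^{-1/4}+\sqrt{d/n}\Big),
\]
such that, whenever $W\eta_t\le c_0$,
\begin{gather}
\|\Delta^t\|\le CW\eta_t,\label{eq:size}\\
\big\|\Delta^t/\eta_t-\alpha_s\hat v^t\big\|\le C(W^2\eta_t+V_s)\qquad\text{for }0\le s<t.\label{eq:dir}
\end{gather}
\end{Lemma}

\begin{proof}
With $k$ ranging over $1\le k\le\frac12\log n$, define
\[
W=1+\frac{\|\Delta^0\|}{\eta_0}+\sum_kN_k,\qquad
V_s=2^{-s}d^{-1/2}W+\sum_k2^{-\max\{s-k,0\}}N_k .
\]
The pairs $(x_i,h_i)$ are independent with law $\pi^0$, so $\E\|\Delta^0\|\le4/\sqrt n=4\eta_0$. The bounds on the means now follow from~\eqref{eq:N}.

Write $\Delta^u/\eta_u=\alpha_u\hat v^u+\zeta^u$. Then $\m(\zeta^u)=0$, so $\|\cL_u\zeta^u\|\le C\|\zeta^u\|$ by~\eqref{eq:rank}. By~\eqref{eq:quad},
\[
\Delta^u=\cL_{u-1}\Delta^{u-1}+O(d\|\Delta^{u-1}\|^2)+\xi^u .
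\]
Divide by $\eta_u$ and use~\eqref{eq:ratio}. We get $\Delta^u/\eta_u=\alpha_{u-1}\hat v^u+\vartheta^u$, where
\[
\|\vartheta^u\|\le Cd^{-1/2}\|\zeta^{u-1}\|+C\eta_u\|\Delta^{u-1}/\eta_{u-1}\|^2+N_u .
\]
Moreover $\alpha_u-\alpha_{u-1}=\m(\vartheta^u)$ and $\zeta^u=\vartheta^u-\m(\vartheta^u)\hat v^u$. Put $D_u=|\alpha_u-\alpha_{u-1}|+\|\zeta^u\|$ for $u\ge1$, and $D_0=\|\zeta^0\|\le CW$. Then
\begin{equation}\label{eq:D}
D_u\le C_1\big(d^{-1/2}D_{u-1}+\eta_u\|\Delta^{u-1}/\eta_{u-1}\|^2+N_u\big),
\end{equation}
and we may assume $C_1d^{-1/2}\le1/2$.

We prove~\eqref{eq:size} by induction on $t$, with a constant $C_2\ge1$ to be chosen. It holds at $t=0$. Suppose it holds at all times before $t$. Iterating~\eqref{eq:D} gives, for $1\le u\le t$,
\[
D_u\le C\Big(2^{-u}d^{-1/2}W+C_2^2W^2\eta_u+\sum_{k\le u}2^{k-u}N_k\Big),
\]
where $C$ does not depend on $C_2$. Summing over $s<u\le t$,
\[
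\big\|\Delta^t/\eta_t-\alpha_s\hat v^t\big\|\le K\sum_{u=s+1}^tD_u\le C\big(C_2^2W^2\eta_t+V_s\big).
\]
Take $s=0$ and use $|\alpha_0|\le2W$ and $V_0\le2W$. Then $\|\Delta^t\|/\eta_t\le C_3(W+C_2^2W^2\eta_t)$, with $C_3\ge1$ independent of $C_2$. The choice $C_2=2C_3$ and $c_0=C_2^{-2}$ closes the induction. The last display then gives~\eqref{eq:dir}.
\end{proof}

The last lemma shows that a large bias never disappears.

\begin{Lemma}\label{le:absorb}
There is a constant $B\geq2$ such that, with probability tending to one, the following hold for all $t\ge0$:
\begin{gather}
\frac1n\sum_i|\Phi_i^{t+1}-\phi_t|\le C,\label{eq:field}\\
|\phi_t|\ge B\ \Longrightarrow\ \sgn(\phi_t)\,\phi_{t+1}\ge c\sqrt d\ge B.\label{eq:absorb}
\end{gather}
\end{Lemma}

\begin{proof}
Condition on the labels and fix $u,v\in\{\pm1\}^n$. Then $u^{\mathsf T}(A-\E A)v$ is a sum of independent centered terms bounded by $2$, with total variance at most $4nd$. By Bernstein's inequality it exceeds $6n\sqrt d$ with probability at most $e^{-2n}$. Let $J$ be the all-ones matrix. We also have $|u^{\mathsf T}(\E A-\frac dnJ)v|\le nd\theta+d$. A union bound over the $4^n$ pairs, together with convexity, shows that with probability tending to one
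\[
\frac1n\sum_i\Big|(Av)_i-\frac dn\sum_kv_k\Big|\le C\sqrt d\qquad\text{for all }v\in[-1,1]^n .
\]
In particular, the empirical average degree is at most $2d$. Since $|R_k^t-R_{k\to i}^t|\le2\theta$, we have $F(R^t_{k\to i})=\theta\tanh R_k^t+O(\theta^2)$. Taking $v_k=\tanh R_k^t$ gives~\eqref{eq:field}.

If $\phi_t\ge B$, then by~\eqref{eq:field} all but a fraction $C/(B-1)$ of the nodes have $\Phi_i^{t+1}\ge1$. Hence
\[
\m(\rho^{t+1})\ge\frac1n\sum_i\tanh(h_i+1)-\frac{2C}{B-1}.
\]
The average on the right does not depend on $t$, and it converges to $\E[\tanh(H+1)]>\E[\tanh H]=0$. For $B$ large enough, $\m(\rho^{t+1})\ge c$, and so $\phi_{t+1}\ge c\sqrt d$. The case $\phi_t\le-B$ is the same, using $\E[\tanh(H-1)]<0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{s:proof}

The variables $\tanh h_i$ are independent and identically distributed, with mean $0$ and variance $q_0$. So $Z_n$ is asymptotically standard normal, and in particular $1/|Z_n|=O_P(1)$. Formula~\eqref{eq:sigma} follows from Lemma~\ref{le:gain}, since $d\theta=(a-b)/2$. We have $t_n\ge1$, and by~\eqref{eq:ratio},
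\begin{equation}\label{eq:window}
c\eta_t\le\sigma_t\le C\eta_t,\qquad \eta_{t_n-1}<d^{-1/4}\le\eta_{t_n}\le Cd^{1/4},\qquad \eta_{t_n+1}\ge cd^{1/4}.
\end{equation}

\emph{Step 1: the shift up to the cutoff.} With probability tending to one, Lemma~\ref{le:track} applies to every $t<t_n$. Applying $\m$ in~\eqref{eq:dir} with $s=0$ gives $\max_{t<t_n}|\alpha_t-\alpha_0|=o_P(1)$. Therefore, uniformly over $1\le t\le t_n$,
\begin{equation}\label{eq:phi}
\phi_{t-1}=d\theta\,\eta_{t-1}\alpha_{t-1}=\sigma_tZ_n(1+o_P(1)).
\end{equation}

\emph{Step 2: the empirical distribution up to the cutoff.} By~\eqref{eq:shift},
\begin{equation}\label{eq:close}
\|\rho^t-\cS_{\phi_{t-1}}\pi^t\|\le C\|\Delta^{t-1}\|+\|\xi^t\| .
\end{equation}
For $1\le t<t_n$, the right side is at most $CWd^{-1/4}=o_P(1)$. We claim that
\begin{equation}\label{eq:last}
\|\Delta^{t_n-1}\|+\|\xi^{t_n}\|=o_P(\min\{\eta_{t_n},1\}).
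\end{equation}
The first term is $O_P(\eta_{t_n-1})$, and $\eta_{t_n-1}\le Cd^{-1/4}\min\{\eta_{t_n},1\}$. The second term is $o_P(\eta_{t_n})$ by the second bound in~\eqref{eq:N}. If $t_n=1$ this suffices, because $\eta_1\le C\sqrt{d/n}\to0$. If $t_n\ge2$, the first bound in~\eqref{eq:N} gives $\E\|\xi^{t_n}\|\le Cd^{-1/2}d^{1/4}+Cd/n\to0$. This proves~\eqref{eq:last}. With~\eqref{eq:gauss}, we conclude that
\begin{equation}\label{eq:law}
\max_{1\le t\le t_n}\|\rho^t-\cS_{\phi_{t-1}}\gamma_{\nu_t}\|=o_P(1).
\end{equation}

\emph{Step 3: the error up to the cutoff.} Let $\Omega_e=\{x=1,\,r<0\}\cup\{x=-1,\,r\ge0\}$. Then $\err_t=\rho^t(\Omega_e)$ and $\cE(\nu,\phi)=\cS_\phi\gamma_\nu(\Omega_e)$. The measure $\cS_\phi\gamma_\nu$ depends continuously on $(\nu,\phi)$ in the compact set $[\nu_1,\bar\nu]\times[-\infty,\infty]$. It gives no mass to the boundary $\{r=0\}$ of $\Omega_e$, because $\nu_1>0$. By the portmanteau theorem and compactness,~\eqref{eq:law} implies
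\[
\max_{1\le t\le t_n}|\err_t-\cE(\nu_t,\phi_{t-1})|=o_P(1).
\]
The function $\cE$ is continuous on the same compact set. So multiplying $\phi$ by $1+o(1)$ changes it by $o(1)$, uniformly. By~\eqref{eq:phi}, this proves~\eqref{eq:main} for $t\le t_n$.

\emph{Step 4: after the cutoff.} Combine~\eqref{eq:push} and~\eqref{eq:phi}--\eqref{eq:last} at $t=t_n$:
\[
\sgn(Z_n)\,\phi_{t_n}\ge c\sqrt d\,\min\{\eta_{t_n},1\}\big(\min\{|Z_n|,1\}-o_P(1)\big).
\]
The right side tends to infinity in probability, since $\sqrt d\min\{\eta_{t_n},1\}\ge d^{1/4}$. By~\eqref{eq:absorb}, so does $\inf_{t\ge t_n}\sgn(Z_n)\phi_t$. Fix $L>0$. By~\eqref{eq:field}, the fraction of nodes with $\sgn(Z_n)\Phi_i^t\le L$ is $o_P(1)$, uniformly over $t>t_n$. The limiting fraction of nodes with $L\le|h_i|<\infty$ tends to zero as $L\to\infty$. This proves the last assertion of the theorem.

Nodes with infinite $h_i$ are always classified correctly. So, uniformly over $t>t_n$,
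\[
\err_t=\frac1n\big|\{i:x_i\neq\sgn Z_n,\ |h_i|<\infty\}\big|+o_P(1)=\cE(\nu_t,\sgn(Z_n)\cdot\infty)+o_P(1).
\]
For these $t$ we have $\sigma_t\ge cd^{1/4}$ by~\eqref{eq:window}. Hence the right side equals $\cE(\nu_t,\sigma_tZ_n)+o_P(1)$, uniformly. This completes the proof. \hfill$\square$

\subsection{Range of Validity of Density Evolution}\label{s:cons}

\begin{Corollary}\label{cor}
Assume regime (A).
\begin{enumerate}
\item For any sequence $t=t(n)\ge1$, $\E[\err_t]-\cE(\nu_t,0)\to0$ if and only if $\sigma_t\to0$.
\item Uniformly over $1\le t<t_n$, $\err_t=\cE(\nu_t,0)+o_P(1)$. If $H$ is almost surely finite, then uniformly over $t>t_n$, $\err_t=\frac12+o_P(1)$.
\item If $d=n^{o(1)}$, then
\begin{equation}\label{eq:tn}
t_n=\frac{\log n}{\log\big(d\lambda(1-\bar q)^2\big)+o(1)}+O(1).
\end{equation}
\item For fixed $t\ge1$, $\E[\err_t]\to\cE(\nu_t,0)$ if and only if $d^t=o(n)$. If $d^t/n\to\kappa\in(0,\infty)$, then $\err_t$ converges in distribution to
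\[
\cE\Big(\nu_t,\ Z\sqrt{\kappa q_0\lambda^t}\ \prod_{s=1}^{t-1}(1-q_s)\Big).
\]
\item Formula~\eqref{eq:SN} holds if and only if $d=n^{o(1)}$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Under $\gamma_\nu$, the conditional mean of the label given $r$ is $\tanh r$. So $\cE(\nu,\phi)-\cE(\nu,0)$ is the $\gamma_\nu$-integral of $|\tanh r|$ over the values of $r$ between $0$ and $-\phi$. This difference is nonnegative. For $\nu\in[\nu_1,\bar\nu]$, it is bounded away from zero whenever $|\phi|$ is. Part 1 now follows from~\eqref{eq:main}. Part 2 follows from~\eqref{eq:main} and~\eqref{eq:window}.

If $d=n^{o(1)}$, then $t_n\to\infty$, and Lemma~\ref{le:gain} gives
\[
2\log\Lambda_{t_n}=t_n\big(\log(d\lambda(1-\bar q)^2)+o(1)\big).
\]
By~\eqref{eq:window}, the left side is $\log n+O(\log d)$. This is part 3. Part 4 follows from part 1,~\eqref{eq:main} and~\eqref{eq:sigma}.

Part 4 gives~\eqref{eq:SN} when $d=n^{o(1)}$. Otherwise $d\ge n^\beta$ along a subsequence, for some $\beta>0$. For every fixed $t>1/\beta$, we have $\sigma_t\to\infty$ along this subsequence. Then $\E[\err_t]$ tends to $\frac12(\cE(\bar\nu,\infty)+\cE(\bar\nu,-\infty))$, because $\cE(\nu,\pm\infty)$ does not depend on $\nu$. This value exceeds $\cE(\bar\nu,0)$, so~\eqref{eq:SN} fails.
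\end{proof}

These results have the following implications.
\begin{itemize}
\item The formula is fully explicit under a mild growth condition. We have $t_n=O(\log n/\log d)$, and after the cutoff only the divergence of $\sigma_t$ matters. So the terms $O(\varepsilon)$ in~\eqref{eq:sigma} can be dropped from~\eqref{eq:main} whenever $\varepsilon\log n/\log d\to0$. An example is $a=b+\mu\sqrt b$ with $d\ge\log^2n$.

\item Density evolution can outlast the tree approximation. By Lemma~\ref{le:tree}, $\lambda(1-\bar q)^2<1$. If $\log d=o(\sqrt{\log n})$, then~\eqref{eq:tn} gives $t_n-\log n/\log d\to\infty$. The prediction is thus still correct at iterations with $d^t/n\to\infty$, whereas the coupling in~\cite{SN} requires $d^t=n^{o(1)}$.

\item The error need not concentrate. Let $d=\sqrt n$, with no revealed labels. Iteration 1 follows density evolution, iteration 2 has an error with a nondegenerate limit law, and all later iterations have error tending to $1/2$.

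\item The EXIT charts of~\cite{SN} follow the mutual information between a label and its belief, which a common shift does not change. They describe the algorithm for $t<t_n$, but give no sign of the approaching cutoff.
\end{itemize}

\section{Binary Symmetric Stochastic Block Model with Constant Degree}

At constant degree the Gaussian approximation is not exact, so the proper comparison is between $\rho^t$ and the exact density evolution $\pi^t$.

\begin{Theorem}\label{th:bounded}
Suppose that $H$ is bounded. There is $d_0$, depending only on $\lambda$ and $P_\pm$, such that the following holds in regime (B) with $d\ge d_0$. The limit $\Lambda=\lim_t\Lambda_{t+1}/\Lambda_t$ exists, and
\[
\Lambda=\frac{a-b}2\big(1-\bar q+O(d^{-1/2})\big),\qquad t_n=(1+o(1))\frac{\log n}{2\log\Lambda}.
\]
For every sequence $k_n\to\infty$:
\begin{enumerate}
\item $\max_{t\le t_n-k_n}\|\rho^t-\pi^t\|\to0$ in probability.
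\item With probability tending to one, there is a label which, at every iteration $t\ge t_n+k_n$, is assigned to all but $Cn/\sqrt d$ nodes.
\end{enumerate}
\end{Theorem}

The noise of the first few iterations no longer vanishes relative to the initial bias. We must therefore rule out a cancellation between the two. We use two known results.
\begin{itemize}
\item Local convergence~\cite[Proposition 36]{BLM}. For constant $a,b$, the average over the nodes of a bounded function of the labeled neighborhood of fixed radius converges in probability to its mean on the branching process.
\item Normal approximation under local dependence~\cite{BR}. Suppose that $n$ variables bounded by $1$ have a dependency graph with degrees at most $D\ge1$, and that their sum has variance $S^2$. Then the standardized sum is within Kolmogorov distance $C(nD^2/S^3)^{1/2}$ of $\mathcal N(0,1)$, with $C$ absolute.
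\end{itemize}

\begin{Lemma}\label{le:anti}
In regime (B), for every fixed $s\ge0$ and $u>0$,
\[
\limsup_{n\to\infty}\Prob(|\alpha_s|\le u)\le Cu,
\]
where $C$ does not depend on $s$.
\end{Lemma}

\begin{proof}
Condition on the graph and the labels. Let $M_s$ be the conditional mean of
\[
\alpha_s=\frac1{\sqrt n\Lambda_s}\sum_i\tanh R_i^s .
\]
The $i$th term depends only on the side information within distance $s$ of $i$. So the conditional variance of $\alpha_s$ is the average over $i$ of $\Lambda_s^{-2}\sum_k\mathrm{cov}(\tanh R_i^s,\tanh R_k^s)$, where $k$ ranges over the ball of radius $2s$ around $i$. This quantity is a function of the labeled neighborhood of radius $3s$. It is bounded by the size of the ball, whose second moment is bounded in $n$ by comparison with a branching process. By truncation and local convergence, the conditional variance converges in probability to a constant $\Sigma_s^2$. In particular $\Sigma_0^2=q_0(1-q_0)>0$.

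With probability tending to one, all degrees in $G$ are at most $\log n$. The terms then have a dependency graph with degrees at most $(\log n)^{2s+1}$. If $\Sigma_s>0$, the normal approximation shows that, for any $M$ determined by the graph and the labels,
\begin{equation}\label{eq:anti}
\limsup_{n\to\infty}\Prob(|\alpha_s-M|\le u)\le u/\Sigma_s .
\end{equation}

It remains to bound $\Sigma_s$ from below. Put $u_0=\Sigma_0/8$. By~\eqref{eq:anti} at time $0$, $\Prob(|\alpha_0-M_s|\le2u_0)\le\frac14+o(1)$. Since $\eta_s\to0$, Lemma~\ref{le:track} and Markov's inequality give
\[
\Prob(|\alpha_s-\alpha_0|>u_0)\le Cd^{-1/4}+o(1)\le\tfrac14+o(1)
\]
for $d\ge d_0$, with $d_0$ independent of $s$. Hence $\Prob(|\alpha_s-M_s|>u_0)\ge\frac12-o(1)$. The conditional Chebyshev inequality gives $\Sigma_s^2\ge u_0^2/2$. Now apply~\eqref{eq:anti} with $M=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
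The sequence $\tanh\Gamma^t(0)$ is a bounded martingale, so $\pi^t$ converges weakly. By dominated convergence in the series defining $\cL_t$, these operators converge in operator norm. By the proof of Lemma~\ref{le:gain}, the maps $v\mapsto\cL_tv/\m(\cL_tv)$ preserve the closed set $\{v:\m(v)=1,\ \|v\|\le K\}$. On this set, $\m(\cL_tv)\ge c\sqrt d$, and $\|\cL_t(v-\tilde v)\|\le C\|v-\tilde v\|$ by~\eqref{eq:rank}. So the maps have Lipschitz constant at most $Cd^{-1/2}\le1/2$, and they converge uniformly. It follows that $\hat v^t$ converges to the fixed point of the limiting map. Thus $\Lambda_{t+1}/\Lambda_t=\m(\cL_t\hat v^t)$ converges. The formulas for $\Lambda$ and $t_n$ follow from Lemma~\ref{le:gain} and Definition~\ref{def}.

Part 1 follows from~\eqref{eq:size}, because $\eta_{t_n-k}\le2^{1-k}$ for $k\ge1$.

For part 2, we first show that a deviation dominated by its bias keeps growing. By~\eqref{eq:push}, there is a constant $c_1$ with $|\m(\cS_\phi\pi^t)|\ge c_1|\phi|$ for $|\phi|\le B$. Also $\|\cS_\phi\pi^t-\pi^t\|\le2|\phi|$. Put $K_1=\max\{4K,6/c_1\}$, and call iteration $t$ \emph{aligned} if $\|\Delta^t\|\le K_1|\m(\Delta^t)|$. Suppose that $t$ is aligned, $|\phi_t|\le B$, and $\|\xi^{t+1}\|\le d^{-1/2}|\phi_t|$. By~\eqref{eq:shift},
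\[
\Delta^{t+1}=\cS_{\phi_t}\pi^{t+1}-\pi^{t+1}+O(d^{-1/2}|\phi_t|).
\]
For $d\ge d_0$ this gives $|\m(\Delta^{t+1})|\ge c_1|\phi_t|/2$ and $\|\Delta^{t+1}\|\le3|\phi_t|$. Hence
\begin{equation}\label{eq:double}
t+1\text{ is aligned}\qquad\text{and}\qquad|\phi_{t+1}|\ge2|\phi_t| .
\end{equation}

Fix $u>0$. By Lemma~\ref{le:track}, we can choose $s$ and then $k$, both independent of $n$, so that the time $t_0=t_n-k$ satisfies
\[
\|\Delta^{t_0}/\eta_{t_0}-\alpha_s\hat v^{t_0}\|\le u/4
\]
with probability at least $1-u$, for large $n$. By Lemma~\ref{le:anti}, $|\alpha_s|>u$ with probability at least $1-Cu-o(1)$. On these two events, $|\m(\Delta^{t_0})|\ge\eta_{t_0}|\alpha_s|/2$ and $\|\Delta^{t_0}\|\le2K\eta_{t_0}|\alpha_s|$. So $t_0$ is aligned. Since $\eta_{t_0}\ge d^{-1/4}(C\sqrt d)^{-k}$, we also see that $|\phi_{t_0}|$ is bounded below by a positive number that does not depend on $n$.

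Choose $k'$, independent of $n$, so that $2^{k'}$ times this number exceeds $B$. For $t_0\le t\le t_0+k'$, the numbers $\eta_t$ stay bounded, $t\le\frac12\log n$, and $t\to\infty$. So $\|\xi^t\|=o_P(1)$ at these times, by~\eqref{eq:N}. Applying~\eqref{eq:double} repeatedly, we find that $|\phi_t|\ge B$ for some $t\le t_0+k'$, with probability at least $1-Cu-o(1)$.

By~\eqref{eq:absorb}, all later $\phi_t$ have one sign and modulus at least $c\sqrt d$. For $d\ge d_0$, this modulus exceeds twice the bound on $|H|$. By~\eqref{eq:field}, all but $Cn/\sqrt d$ of the beliefs $R_i^{t+1}$ then have that sign. Since $k_n\to\infty$ and $u$ is arbitrary, part 2 follows.
\end{proof}

\section{Conclusion}

For the binary symmetric block model with side information and any diverging degree $d=o(n)$, we determined the error of the belief propagation algorithm of~\cite{MX,SN} at all iterations. Density evolution is missing exactly one quantity: the sample mean of $\tanh h_i$, multiplied by a deterministic gain. The residual error found in~\cite{SN} is a plateau, which is reached if and only if $d=n^{o(1)}$ and which ends at iteration $t_n$. The same cutoff occurs at large constant degree. We have not determined the cutoff at small constant degree, where our bound on the noise need not be smaller than the gain. Our theorems also make no claim about versions of belief propagation that include the non-edge field of~\cite{DKMZ}.

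\end{document}
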